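# A SHORT PROOF OF THE MAXIMUM PRINCIPLE FOR PROPER EFFICIENCY IN NONSMOOTH FREE-ENDPOINT CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shao and Tsujioka stated a maximum principle with strictly positive multipliers for properly efficient solutions of multiobjective control problems with a free right endpoint and data locally Lipschitz in the state. We prove it directly from approximate minimizers of a quadratic penalty, without using a scalar maximum principle, a multiplier rule or a variational principle. Under their hypotheses, the maximum condition is obtained against every measurable control. Its pointwise form follows when the data are jointly measurable in time and control along the reference trajectory. An example under the continuum hypothesis shows that some such proviso is needed.

*Key Words and Phrases:* Multiobjective optimal control, Proper efficiency, Nonsmooth maximum principle, Quadratic penalty.

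## 1. Introduction

The subject of this paper is the problem

$$
\begin{aligned}
(MCP):\quad \text{Minimize}:\quad &\big(F_1(x,u),\dots,F_k(x,u)\big)\\
\text{subject to}:\quad &\dot x(t)=\Phi(t,x(t),u(t))\quad a.e.,\\
&x(0)\in D,\qquad u\in\mathcal U,
\end{aligned}
$$

where

$$F_i(x,u):=\int_0^1G_i(t,x(t),u(t))\,dt+g_i(x(1)),\qquad i\in I:=\{1,\dots,k\}.$$

The trajectory $x:[0,1]\to R^m$ is absolutely continuous, and $D\subset R^m$. The set $\mathcal U$ of admissible controls consists of the measurable $u:[0,1]\to R^n$ with $u(t)\in U(t)$ a.e. The functions $\Phi$ and $G:=(G_1,\dots,G_k)$ are defined on $[0,1]\times R^m\times R^n$. A pair $(x,u)$ is an *admissible process* if it satisfies the constraints and the $k$ integrands are integrable.

**DEFINITION 1.1.** An admissible process $(x_*,u_*)$ is *weakly-local properly efficient*, with constants $\epsilon,K>0$, if the following holds for every admissible process $(x,u)$ with $\|x-x_*\|_\infty\le\epsilon$. Put $c_i:=F_i(x,u)-F_i(x_*,u_*)$. Whenever $c_i<0$, there is $j\in I$ with $c_j>0$ and $-c_i\le Kc_j$.

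This is a local form of the notion of Geoffrion (1968), and it includes local efficiency. Theorem 3.1 of Shao and Tsujioka (2000) asserts that such a process satisfies the maximum principle with a positive multiplier for every objective. Their argument applies the abstract multiplier rule of Ioffe (1984) to $k$ scalar problems, represents the multipliers by measures, and adds the $k$ sets of conditions. The addition has a gap, explained in Remark 3.2.

A single scalar problem is enough if one uses an augmented Tchebycheff function. Scalarizations of this type are well known; see Steuer and Choo (1983) and Choo and Atkins (1983). The real work then lies in the scalar nonsmooth maximum principle, which goes back to Clarke (1976). We therefore prove what is needed of it.

Penalty proofs of the maximum principle appear in Balakrishnan (1968) and Berkovitz (1976). The argument closest to ours is the decoupling method; see Clarke (1993) and, for control problems, Vinter (2000, Chapter 6). In the latter, the state in the right-hand side is replaced by an independent function, the discrepancy is penalized quadratically, and Ekeland's principle supplies exact minimizers of perturbed problems. We borrow the decoupling and the penalty. Another route, due to Ioffe (2019), uses finite families of controls, relaxation, exact penalties and subdifferentials of integral functionals. Vinter and Ioffe also treat terminal constraints, which $(MCP)$ does not have.

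Our simplification rests on two observations.

1. Exact minimizers are unnecessary. The increment of a square is known exactly, so any point whose value is close enough to the infimum will do.
2. One Gronwall estimate holds uniformly as the class of competing controls grows. It bounds the adjoint arcs, which are explicit integrals of the residual. It also lets one passage to the limit handle Lipschitz constants and radii that depend on the control.

The proof thus needs no variational principle, relaxation, reduction to finitely many controls, subdifferential calculus in function spaces, or closure theorem for differential inclusions. All the necessary conditions are read off from one inequality, (3.10).

Section 2 gives the scalarization and lists the facts we quote. Section 3 states and proves the theorem.

## 2. Preliminaries

**LEMMA 2.1.** *The numbers $c_i$ in Definition 1.1 satisfy*

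$$\sum_{i\in I}c_i+kK\max_{i\in I}c_i\ge0.$$

PROOF. Let $c:=\max_ic_i$. A negative $c_i$ forces a positive $c_j$, so $c\ge0$. Hence $c_i+Kc\ge0$ if $c_i\ge0$, and Definition 1.1 gives the same inequality if $c_i<0$. Sum over $i$. □

The symbols $\partial$ and $N_S$ denote Clarke's generalized gradient and normal cone. For a function $\theta$ that is Lipschitz near a point $z$ of a Euclidean space,

$$\theta^\circ(z;\zeta):=\limsup_{z'\to z,\ s\downarrow0}\frac{\theta(z'+s\zeta)-\theta(z')}{s},\qquad
\partial\theta(z):=\{\pi:\langle\pi,\zeta\rangle\le\theta^\circ(z;\zeta)\text{ for all }\zeta\}.$$

The function $\theta^\circ(z;\cdot)$ is continuous and the set $\partial\theta(z)$ is convex.

A vector $\zeta$ is *tangent* to $S$ at $a\in S$ if, whenever $a_j\to a$ in $S$ and $s_j\downarrow0$, there are $\zeta_j\to\zeta$ with $a_j+s_j\zeta_j\in S$. The cone $N_S(a)$ is the polar of the set of tangent vectors (Clarke (1983), Section 2.4).

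We use basic integration theory, weak compactness in Hilbert space, Gronwall's inequality and the existence theorem for Lipschitz differential equations. Two further facts enter only in the last step of the proof.

**(F1)** For finitely many functions Lipschitz near $z$, we have $\partial(\sum_i\theta_i)(z)\subset\sum_i\partial\theta_i(z)$ and $\partial(\max_i\theta_i)(z)\subset\operatorname{co}\bigcup_i\partial\theta_i(z)$ (Clarke (1983), Propositions 2.3.3 and 2.3.12).

**(F2)** If $\Gamma\subset[0,1]\times R^n$ belongs to the Lebesgue–Borel product $\sigma$-algebra $\mathcal L\times\mathcal B$, then its projection to $[0,1]$ is measurable, and there is a measurable $v$ on this projection with $(t,v(t))\in\Gamma$ a.e. (Castaing and Valadier (1977), Theorems III.22 and III.23).

## 3. The maximum principle for (MCP)

Fix an admissible process $(x_*,u_*)$. The hypotheses are those of Shao and Tsujioka (2000).

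**(A1):** $D$ is closed, and $U$ has nonempty compact values and an $\mathcal L\times\mathcal B$ measurable graph.

**(A2):** Each $g_i$ is Lipschitz near $x_*(1)$.

**(A3):** For each $u\in\mathcal U$ there are finite measurable functions $\epsilon_u>0$ and $h_u\ge0$ such that $\Phi(t,\cdot,u(t))$ and all $G_i(t,\cdot,u(t))$ are $h_u(t)$-Lipschitz on the ball of radius $\epsilon_u(t)$ about $x_*(t)$. Moreover, $\epsilon_{u_*}$ is constant and $h_{u_*}$ is integrable.

**(A4):** For each $u\in\mathcal U$ and $x\in R^m$, the map $t\mapsto(\Phi,G)(t,x,u(t))$ is measurable.

Put

$$H(t,x,p,v,\lambda):=\langle p,\Phi(t,x,v)\rangle-\sum_{i\in I}\lambda_iG_i(t,x,v).$$

**THEOREM 3.1.** *Assume (A1)–(A4), and let $(x_*,u_*)$ be weakly-local properly efficient with constants $\epsilon,K$. Then there are $\lambda_i\ge1$ with $\sum_i\lambda_i=k(1+K)$ and an absolutely continuous $p:[0,1]\to R^m$ such that*

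$$-\dot p(t)\in\partial_xH(t,x_*(t),p(t),u_*(t),\lambda)\quad a.e., \tag{3.1}$$

$$p(0)\in N_D(x_*(0)),\qquad -p(1)\in\sum_{i\in I}\lambda_i\partial g_i(x_*(1)), \tag{3.2}$$

*and, for every $u\in\mathcal U$,*

$$H(t,x_*(t),p(t),u(t),\lambda)\le H(t,x_*(t),p(t),u_*(t),\lambda)\quad a.e. \tag{3.3}$$

*If $(t,v)\mapsto(\Phi,G)(t,x_*(t),v)$ is $\mathcal L\times\mathcal B$ measurable, then*

$$H(t,x_*(t),p(t),u_*(t),\lambda)=\max_{v\in U(t)}H(t,x_*(t),p(t),v,\lambda)\quad a.e. \tag{3.4}$$

Shao and Tsujioka state (3.4) without a separate proviso. If the measurability of the data is understood in the customary joint sense, Theorem 3.1 contains their full statement. If (A4) is read literally, their pointwise assertion fails under the continuum hypothesis (Remark 3.3), and (3.3) is the form that remains valid.

PROOF. Throughout, $N$ is a sufficiently large integer. Constants $C$, and those implicit in $O(\cdot)$, do not depend on $N$.

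**Step 1. The scalar problem.** For $z=(\xi,\eta)\in R^m\times R^k$, put

$$
\begin{aligned}
f(t,z,v)&:=(\Phi,G)(t,x_*(t)+\xi,v)-(\Phi,G)(t,x_*(t),u_*(t)),\\
\psi_i(z)&:=\eta_i+g_i(x_*(1)+\xi)-g_i(x_*(1)),\\
\varphi&:=\sum_i\psi_i+kK\max_i\psi_i,\qquad S:=(D-x_*(0))\times\{0\}.
\end{aligned}
$$

If $u\in\mathcal U$, $\dot z=f(t,z,u)$ and $z(0)\in S$, then $(x_*+\xi,u)$ is an admissible process with $c_i=\psi_i(z(1))$. Lemma 2.1 gives

$$\varphi(z(1))\ge0\quad\text{for every such }z\text{ with }\|z\|_\infty\le\epsilon. \tag{3.5}$$

Decrease $\epsilon$ so that, on $\{|z|\le\epsilon\}$, the function $\varphi$ is Lipschitz and $f(t,\cdot,u_*(t))$ is $h(t)$-Lipschitz, with $h\ge1$ integrable. Both functions vanish at $z=0$.

Call $(t,v)$ *$N$-regular* if $f(t,\cdot,v)$ is $N$-Lipschitz and bounded by $N$ on $B_N:=\{|z|<1/N\}$. This property persists when $N$ increases. For $u\in\mathcal U$, the pair $(t,u(t))$ is $M$-regular on the set

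$$R_M(u):=\{t:\ \epsilon_u(t)\ge1/M,\ \ (k+1)h_u(t)+|f(t,0,u(t))|\le M\},$$

and these measurable sets increase to $[0,1]$. Here and below, $f$ is evaluated only at points where it is continuous in the state. The compositions that occur are therefore measurable, by (A4) and approximation of the state by simple functions.

**Step 2. A uniform estimate.** Let $\nu:=h(t)\,dt+\delta_1$, where $\delta_1$ is the unit mass at $1$. Write $\|\cdot\|$ for the norm of $L^2(\nu)$:

$$\|y\|^2=\int_0^1h|y|^2dt+|y(1)|^2 .$$

Let $W_N$ be the set of triples $w=(a,y,u)$ such that

- $a\in S$, $u\in\mathcal U$, and $y:[0,1]\to B_N$ is measurable and defined everywhere;
- $(t,u(t))$ is $N$-regular on $Q_u:=\{t:u(t)\ne u_*(t)\}$;
- $d(w):=|a|+\operatorname{meas}Q_u\le N^{-3}$.

The state equation is not imposed on $w$. Its residual is

$$r_w(t):=y(t)-a-\int_0^tf(\tau,y(\tau),u(\tau))\,d\tau .$$

We claim that, uniformly for $w\in W_N$,

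$$\varphi(y(1))\ge-C\|r_w\|,\qquad \|y\|\le C\big(\|r_w\|+N^{-2}\big). \tag{3.6}$$

On $B_N$, the map $f(t,\cdot,u(t))$ has the Lipschitz constant $\ell:=h+N1_{Q_u}$, and $|f(t,z,u(t))|\le h|z|+N1_{Q_u}$. By Gronwall's inequality, the solution of $\dot z=f(t,z,u)$, $z(0)=a$, satisfies $|z|\le CN^{-2}$ as long as it stays in $B_N$. For large $N$ it therefore exists on $[0,1]$, and (3.5) applies to it.

Put $\rho(t):=\int_0^t\ell|y-z|\,d\tau$. Then $|y-z|\le|r_w|+\rho$ everywhere, so $\dot\rho\le\ell|r_w|+\ell\rho$ a.e. Since $\ell\ge h\ge1$,

$$\int_0^1\ell\,dt\le\int_0^1\frac{\ell^2}{h}\,dt\le2\int_0^1h\,dt+2N^2\operatorname{meas}Q_u\le C .$$

The Gronwall and Cauchy–Schwarz inequalities give $\rho(1)\le C\int_0^1\ell|r_w|\,dt\le C\|r_w\|$. Thus

$$|y(1)-z(1)|\le\|y-z\|\le C\|r_w\|.$$

Together with $\varphi(z(1))\ge0$ and $|z|\le CN^{-2}$, this proves (3.6).

**Step 3. Approximate minimizers and the adjoint arc.** The functional

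$$J_N(w):=\varphi(y(1))+N^{-1}d(w)+N^5\|r_w\|^2$$

is bounded below on $W_N$ and vanishes at $(0,0,u_*)$. Choose any $w_N=(a_N,y_N,u_N)\in W_N$ with

$$J_N(w_N)\le\min\Big\{0,\ \inf_{W_N}J_N+N^{-7}\Big\},$$

and write $r_N$ for its residual. By (3.6), $N^{-1}d(w_N)+N^5\|r_N\|^2\le C\|r_N\|$. Hence

$$\|r_N\|\le CN^{-5},\qquad d(w_N)\le CN^{-4},\qquad\|y_N\|\le CN^{-2}. \tag{3.7}$$

By (3.7) and Chebyshev's inequality, the complement of

$$T_M:=\{t\in[0,1):\ u_N(t)=u_*(t)\text{ and }|y_N(t)|\le1/(2N)\text{ for all }N\ge M\}$$

has measure at most $C\sum_{N\ge M}N^{-2}$. So the sets $T_M$ increase to a set of full Lebesgue measure.

The functions $q_N:=2N^5r_N$ are bounded in $L^2(\nu)$. From now on, $N$ runs through a subsequence along which they converge weakly to some $q$. The functions $P_N$ below are then uniformly bounded, and for every $t$,

$$P_N(t):=\int_{[t,1]}q_N\,d\nu\ \longrightarrow\ P(t):=q(1)+\int_t^1hq\,d\tau . \tag{3.8}$$

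In particular, $P$ is absolutely continuous and $-\dot P=hq$ a.e.

Put $s:=N^{-6}$. We compare $w_N$ with triples $w=(a,y,u)\in W_N$ satisfying

$$d(w)\le d(w_N)+O(s),\qquad\|r_w-r_N\|=O(s). \tag{3.9}$$

By (3.7), the first bound makes the requirement $d(w)\le N^{-3}$ automatic for large $N$. Expanding the square in $J_N(w)-J_N(w_N)$, we get

$$-N^{-7}\le\varphi(y(1))-\varphi(y_N(1))+\int\langle q_N,r_w-r_N\rangle\,d\nu+O(N^{-1}s+N^5s^2).$$

The exponents were chosen so that $N^{-7}=N^{-1}s=N^5s^2$. Inserting the definition of the residual and using Fubini's theorem, we obtain

$$
\begin{aligned}
&\langle P_N(0),a-a_N\rangle+\int_0^1\langle P_N,f(t,y,u)-f(t,y_N,u_N)\rangle\,dt\\
&\qquad\le\varphi(y(1))-\varphi(y_N(1))+\int\langle q_N,y-y_N\rangle\,d\nu+O(s/N).
\end{aligned}\tag{3.10}
$$

The constant in the last term depends only on those in (3.9).

**Step 4. Four variations.** In each case we change one part of $w_N$ and keep the rest. The bounds (3.9) are immediate in (a) and (b). They follow from the Lipschitz constant $h$ in (c), and from the bound $|f|\le M$ in (d). Note that $a_N\to0$, and that $y_N\to0$ uniformly because its values lie in $B_N$.

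*(a) The initial point.* Let $\zeta$ be tangent to $S$ at $0$. Take $a=a_N+s\zeta_N\in S$ with $\zeta_N\to\zeta$. Then (3.10) gives $\langle P_N(0),\zeta_N\rangle\le O(1/N)$. Hence

$$P(0)\in N_S(0). \tag{3.11}$$

*(b) The terminal point.* For any $\zeta$, take $y(1)=y_N(1)+s\zeta$, which lies in $B_N$ by (3.7). Since $q_N(1)=P_N(1)$, (3.10) gives

$$-\langle P_N(1),\zeta\rangle\le\frac{\varphi(y_N(1)+s\zeta)-\varphi(y_N(1))}{s}+O(1/N).$$

Thus $-\langle P(1),\zeta\rangle\le\varphi^\circ(0;\zeta)$ for all $\zeta$, that is,

$$-P(1)\in\partial\varphi(0). \tag{3.12}$$

*(c) The state.* Fix $\zeta$, $M$ and a measurable $A\subset T_M$. Take $y=y_N-s\zeta1_A$, which has values in $B_N$ for large $N$. Then (3.10) gives

$$\int_A\langle q_N,\zeta\rangle\,d\nu\le\int_A\gamma_N\,dt+O(1/N),\qquad
\gamma_N:=\frac{\langle P_N,f(t,y_N,u_*)-f(t,y_N-s\zeta,u_*)\rangle}{s}.$$

Since $|\gamma_N|\le Ch$, Fatou's lemma yields $\int_A\langle-\dot P,\zeta\rangle\,dt\le\int_A\limsup_N\gamma_N\,dt$.

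Put $\Theta_t(z):=\langle P(t),f(t,z,u_*(t))\rangle$. Replacing $P_N$ by $P$ changes $\gamma_N(t)$ by at most $h(t)|\zeta||P_N(t)-P(t)|$, which tends to $0$. As $A$ and $M$ are arbitrary,

$$\langle-\dot P(t),\zeta\rangle\le\limsup_N\gamma_N(t)\le\Theta_t^\circ(0;\zeta)\quad a.e.$$

Letting $\zeta$ run through a countable dense set, we obtain

$$-\dot P(t)\in\partial\Theta_t(0)\quad a.e. \tag{3.13}$$

*(d) The control.* Fix $v\in\mathcal U$, $M$ and a measurable $A\subset T_M\cap R_M(v)\cap R_M(u_*)$. Divide $[0,1)$ into $1/s$ intervals of length $s$. For each such interval $E$, take $u=v$ on $A\cap E$ and $u=u_N$ elsewhere.

For $N\ge M$ this preserves $N$-regularity, increases $d$ by at most $s$, and changes the residual pointwise by at most $2Ms$. So (3.10) gives, uniformly in $E$,

$$\int_{A\cap E}\langle P_N,f(t,y_N,v)-f(t,y_N,u_*)\rangle\,dt\le O(s/N).$$

Add these $1/s$ inequalities and let $N\to\infty$. By bounded convergence, $\int_A\langle P,f(t,0,v)\rangle\,dt\le0$. As $A$ and $M$ are arbitrary,

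$$\langle P(t),f(t,0,v(t))\rangle\le0\quad a.e. \tag{3.14}$$

**Step 5. Return to (MCP).** Let $e_i$ be the $i$th unit vector of $R^k$. The sets $\partial\psi_i(0)=\partial g_i(x_*(1))\times\{e_i\}$ are convex. By (3.12) and (F1), there are $\alpha_i\ge0$ with $\sum_i\alpha_i=1$ such that

$$-P(1)\in\sum_i\lambda_i\big(\partial g_i(x_*(1))\times\{e_i\}\big),\qquad\lambda_i:=1+kK\alpha_i. \tag{3.15}$$

Thus $\lambda_i\ge1$ and $\sum_i\lambda_i=k(1+K)$.

Since $\Theta_t$ does not depend on $\eta$, (3.13) shows that the last $k$ components of $P$ are constant. Hence $P=(p,-\lambda)$, and

$$\langle P(t),f(t,z,v)\rangle=H(t,x_*(t)+\xi,p(t),v,\lambda)-H(t,x_*(t),p(t),u_*(t),\lambda).$$

Now (3.13) is (3.1), and (3.14) is (3.3). If $\zeta$ is tangent to $D$ at $x_*(0)$, then $(\zeta,0)$ is tangent to $S$ at $0$. So (3.11) and (3.15) give (3.2).

Finally, under the joint measurability assumption, the set

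$$\Gamma:=\{(t,v):\ v\in U(t),\ \langle P(t),f(t,0,v)\rangle>0\}$$

belongs to $\mathcal L\times\mathcal B$. Extend the selection given by (F2) to $[0,1]$ by $u_*$. Applied to this control, (3.14) shows that the projection of $\Gamma$ is null. This is (3.4). □

**REMARK 3.2.** To add their $k$ adjoint inclusions, Shao and Tsujioka (2000) use the identity

$$\sum_i\partial_xH(t,x_*,p_i,u_*,\lambda^i)=\partial_xH\Big(t,x_*,\sum_ip_i,u_*,\sum_i\lambda^i\Big).$$

The inclusion they need is "$\subset$", and it can fail. Take $\Phi=0$, $G_1=|x|$, $G_2=-|x|$, $x_*=0$, $\lambda^1=(1,0)$ and $\lambda^2=(0,1)$. The left side is $[-2,2]$ and the right side is $\{0\}$. Lemma 2.1 avoids the difficulty by adding their $k$ scalar objectives before any generalized gradient is taken.

**REMARK 3.3.** The proviso for (3.4) cannot simply be deleted. We adapt the known construction of nonmeasurable functions whose superpositions are all measurable; see Ciesielski and Shelah (1999) for background.

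Assume the continuum hypothesis. List the points of $[0,1]$ as $(t_\alpha)_{\alpha<\omega_1}$ and the real Borel functions on $[0,1]$ as $(b_\alpha)_{\alpha<\omega_1}$. Choose

$$\sigma(t_\alpha)\in(0,1]\setminus\{b_\beta(t_\alpha):\beta\le\alpha\}.$$

Then $\sigma$ agrees with each Borel function on at most a countable set, and hence with each measurable function only on a null set.

Take $m=n=1$, $D=\{0\}$, $U(t)=[0,1]$, $\Phi=0$ and $g_i=0$. Let $G_i(t,x,v)=-1$ if $v=\sigma(t)$, and $G_i(t,x,v)=0$ otherwise. Hypotheses (A1)–(A4) hold. Every admissible process has cost zero, so $(x_*,u_*)=(0,0)$ is properly efficient. Yet for all $t$, all $p$ and all positive $\lambda_i$,

$$H(t,0,p,\sigma(t),\lambda)=\sum_i\lambda_i>0=H(t,0,p,0,\lambda),$$

so (3.4) fails.
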